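# Get Up, Line Up: Label Proportions on an Unknown Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning with Label Proportions (LLP), a linear classifier can be trained once the mean operator is known. The mean operator is easy to estimate when all bags share the same class means. Patrini, Nock, Rivera and Caetano replaced this homogeneity assumption by a manifold regularizer. We ask whether a manifold assumption is in fact enough. Suppose that the bags' class means lie near an unknown $p$-dimensional manifold, that their positions on it are hidden, and that the proportions depend on these positions. With $d$ features, there is a sharp threshold. For almost every manifold, bag means and proportions determine the mean operator if $p<d$, and leave it completely free if $p\ge d$. Below the threshold, a cubic-time algorithm with no bandwidth recovers the bag-wise mean operators from $n$ large bags at rate $n^{-1/p}$. On $C^r$ manifolds, a refinement comes within an arbitrarily slowly growing factor of $n^{-r/p}$. No faster rate is possible, even when the hidden positions are revealed. In the same setting, the Laplacian regularizer can be inconsistent for every graph built from the bag means. For flat manifolds and $d\ge 2p$, exact recovery takes precisely $3(p+1)$ bags.

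## 1 Introduction

Labels are often published only as totals over groups, such as districts, hospitals or age bands. In LLP, the learner sees the observations in each group, or *bag*, together with the fraction of positive labels. For linear classifiers and symmetric proper losses, the labels enter the empirical risk through a single vector, the *mean operator* [1]. The learning problem then reduces to estimating that vector.

The Mean Map algorithm [2] does so under *homogeneity*: each class has the same mean in every bag. Natural bags rarely comply. Whatever moves the class means from one district to the next tends to move the proportions too, and the estimate can then have the wrong sign. The Laplacian Mean Map (LMM) of Patrini et al. [1] gives each bag its own class means and ties them together with a manifold regularizer. It uses no side information, since its graph is computed from the bags themselves.

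This design raises a question that seems not to have been asked. *If the class means do lie on a low-dimensional manifold, but neither the manifold nor the bags' positions on it are known, can the mean operator be recovered?*

**Related work.** Mean Map is a vector form of Goodman's ecological regression [3]. Without assumptions, aggregate data give only bounds on class means [4]. Point identification is usually obtained by making the class means unrelated to the proportions, either outright [5] or given *observed* covariates, as in the semiparametric theory of McCartan and Kuriwaki [6]. If the positions were observed, our model would be a varying-coefficient regression [7]. If the manifold were a finite set, it would be a mixture of regressions [8].

Within LLP, the sharpest rates concern randomly formed bags [9, 10]. Scott and Zhang [11] learn from pairs of bags that share their class-conditional laws. Ma et al. [12] let bags depend on features, while keeping one conditional law of the label for all bags. Degeneracies caused by spatial bags are studied in [13]. We assume no independence from the proportions, no observed covariate and no common label model.

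Several of our tools are borrowed. The notion of "almost every" map, and the dimension count behind it, come from embedding theory [14, 15]. Scoring lines through pairs of points is the idea of RANSAC [16]. Local polynomial patches are standard in manifold estimation [17]. Our lower bound follows the pattern of individual lower bounds in regression [18], and the flat case uses shift invariance as ESPRIT does [19].

**Contributions.** Plotted against their proportions, the bag means lie on a surface swept out by straight lines. The endpoints of these lines are the class means. We show that for $p<d$ this surface almost never contains another line, which identifies the mean operator. Identification fails completely for $p\ge d$.

We then give an algorithm, RMM, which finds the lines, and a refinement for smoother manifolds. A lower bound shows that hiding the positions costs nothing in the exponent of the rate. Finally, we show that LMM can fail where RMM succeeds, and we find the exact number of bags needed in the flat case.

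Section 2 states the results, Section 3 gives two examples, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 The mean operator on an unknown manifold: theory and algorithms

**Learning setting.** Observations lie in $\mathbb R^d$ and have norm at most a fixed $x_*$. Labels are $\pm1$, and norms are Euclidean. Bag $j\in[n]$ holds a fraction $\hat p_j$ of the sample $\mathcal S$. Its label proportion $\hat\pi_j$ and its mean $b_j$ are known. Its pair of class means $z_j=(b_j^+,b_j^-)$ is unknown.

We view any $z=(z^+,z^-)\in\mathbb R^{2d}$ as the line
$$z(t)\doteq tz^++(1-t)z^-,\qquad t\in[0,1].$$
Then $b_j=z_j(\hat\pi_j)$. The mean operator is $\mu_{\mathcal S}=\sum_j\hat p_j\mu_j$, where
$$\mu_j\doteq\hat\pi_jb_j^+-(1-\hat\pi_j)b_j^-=(2\hat\pi_j-1)b_j+2\hat\pi_j(1-\hat\pi_j)(b_j^+-b_j^-).\tag{1}$$

Let $p\ge1$ and $U=[0,1]^p$. The manifold is the image of an unknown Lipschitz map $f=(f^+,f^-):U\to\mathbb R^{2d}$. We write $f(u,t)$ for the point of the line $f(u)$ at $t$, and do likewise for other maps into $\mathbb R^{2d}$. We assume:

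* **(A1)** The bags have hidden i.i.d. parameters $(u_j,t_j)$, with an unknown density on $U\times[0,1]$.
* **(A2)** $\|z_j-f(u_j)\|\le\eta$ and $|\hat\pi_j-t_j|\le\eta$ for all $j$, where $\eta=\eta_n\to0$.
* **(A3)** The density is bounded below by a positive constant on $U\times I$, for a known closed interval $I\subseteq[0,1]$ of positive length.

The dependence between $u_j$ and $t_j$ is otherwise arbitrary, and so are the errors in (A2). These errors cover sampling noise. If each bag contains at least $m_0\gg\log n$ independent examples, with class prior bounded away from 0 and 1, Hoeffding's inequality gives $\eta=O(\sqrt{\log n/m_0})$ with probability tending to one.

Like Mean Map, and like LMM with the similarity $\exp(-\|b_j-b_{j'}\|/s)$, the estimators we study see the bags through the pairs $(\hat\pi_j,b_j)$. Our impossibility results refer to this information.

**Rigidity.** Let $A=(A^+,A^-)$ be a real linear map $\mathbb R^p\to\mathbb R^{2d}$, and put $A(t)=tA^++(1-t)A^-$. Call $A$ *twisted* if $\alpha A^++\beta A^-$ is injective on $\mathbb C^p$ for all complex $(\alpha,\beta)\ne0$. For $p=1$, this says that the two class means drift in non-parallel directions.

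**Lemma 1** *If $A$ is twisted and $z(t)\in\operatorname{Im}A(t)$ for $p+2$ distinct values of $t$, then $z\in\operatorname{Im}A$.*

(Subsection A.1.) Call $f$ *rigid* if the following hold:

* **(R1)** If $z(t)\in f(U,t)$ for all $t\in I$, then $z\in f(U)$.
* **(R2)** For almost every $(u,t)$, the equation $f(u',t)=f(u,t)$ forces $u'=u$.
* **(R3)** $Df(u)$ is twisted for almost every $u$.

Call $f$ *uniformly rigid* if, in addition, it is $C^1$ and (R2) and (R3) hold everywhere.

Let $\mathcal Q$ be the space of polynomial maps $\mathbb R^p\to\mathbb R^{2d}$ of degree at most $2p+2$. A property holds for *almost every* $f$ if, for each Lipschitz $f_0$, it holds for $f_0+q$ for Lebesgue-almost every $q\in\mathcal Q$.

**Lemma 2** *(i) If $p<d$, almost every $f$ is rigid and satisfies (R1) simultaneously for all sets of positive measure in place of $I$.*

*(ii) If $d\ge2p+2$ and $f_0$ is $C^2$, then $f_0+q$ is uniformly rigid for almost every $q$.*

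*(iii) If $A$ is twisted, then $u\mapsto Au+\psi(u)$ is uniformly rigid for every $C^1$ map $\psi$ with a small enough Lipschitz constant.*

(Subsection A.2.)

**A threshold at $p=d$.** We first consider infinitely many noiseless bags. An *explanation* of the law of $(t,b)$ is a bounded random pair $(z,t)$ such that $(t,z(t))$ has that law and $t$ has a density conditionally on $z$. Its mean operator is $\mathbb E[tz^+-(1-t)z^-]$. The density requirement says that the class means do not pin the proportion down. An explanation need not lie on any manifold.

**Theorem 3** *For almost every $f$, and every density of $(u,t)$, the law of $(t,f(u,t))$ has the following property.*

*(i) If $p<d$, its only explanation, up to equality in law, is $(f(u),t)$. Moreover, a bag's class means are almost surely a function of its proportion and its mean.*

*(ii) If $p\ge d$, every vector of $\mathbb R^d$ is the mean operator of an explanation whose class means lie in a $d$-dimensional affine space.*

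(Subsection A.3.) Part (i) needs no overlap condition such as (A3). It applies even when the hidden position confines the proportion to a very short interval.

**The Ruled Mean Map (RMM) algorithm.** Two bags with distinct proportions define a line, which is the Mean Map estimate for that pair. RMM chooses for each bag the partner whose line stays closest to the data at all proportions in $I$.

Let $\mathcal J_k$ consist of the $2^k$ closed intervals of equal length that subdivide $I$. With an empty minimum counted as zero, define
$$S(z)\doteq\sum_{0\le k\le\log_2n}8^{-k}\sum_{J\in\mathcal J_k}\ \min_{l:\hat\pi_l\in J}\|z(\hat\pi_l)-b_l\|.\tag{2}$$

---
**Algorithm 1** Ruled Mean Map (RMM)

**Input** $(\hat p_j,\hat\pi_j,b_j)$ for $j\in[n]$; $I$; $x_*$

Step 1: for all $j,l$ with $\hat\pi_j\ne\hat\pi_l$, let $z^{jl}$ be the line through $(\hat\pi_j,b_j)$ and $(\hat\pi_l,b_l)$

Step 2: for each $j$, let $\tilde z_j$ minimize $S$ among the lines $z^{jl}$ (take $\tilde z_j=0$ if there is none)

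Step 3: let $\tilde\mu_j$ be the projection of $\hat\pi_j\tilde z_j^+-(1-\hat\pi_j)\tilde z_j^-$ on the ball of radius $x_*$

**Return** $\tilde\mu_{\mathcal S}=\sum_j\hat p_j\tilde\mu_j$

---

One score costs $O(nd)$ operations when the minima are computed from fine intervals to coarse ones. RMM therefore runs in time $O(n^3d)$. It is given neither $p$ nor $\eta$.

Its analysis rests on a linear stability bound. Put
$$D_k(z;u,t)\doteq\|z(t)-f(u,t)\|+\max_{J\in\mathcal J_k}\min_{s\in J}\operatorname{dist}\big(z(s),f(U,s)\big).$$

**Lemma 4** *Let $f$ be rigid. For almost every $(u,t)$ there is an integer $k$ such that*
$$\|z-f(u)\|\le k\,D_k(z;u,t)\qquad\text{for all }z\in\mathbb R^{2d}.$$
*If $f$ is uniformly rigid, one $k$ serves for all $(u,t)$.*

(Subsection A.4.)

**Theorem 5** *Assume (A1)–(A3). If $f$ is rigid, then, uniformly in $j$,*
$$\|\tilde\mu_j-\mu_j\|=O_P(n^{-1/p}+\eta).$$
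*If $f$ is uniformly rigid, then $\frac1n\sum_j\mathbb E\|\tilde\mu_j-\mu_j\|^2=O\big((n^{-1/p}+\eta)^2\big)$.*

(Subsection A.5.) Here and below, constants may depend on $f$, $I$ and the density.

Suppose that $\max_j\hat p_j=O(1/n)$. The errors are bounded, so $\mathbb E\|\tilde\mu_{\mathcal S}-\mu_{\mathcal S}\|\to0$. In the uniformly rigid case the rate is $n^{-1/p}+\eta$.

The classifier inherits these guarantees. The regularized risk of [1] is a label-free convex function plus $\lambda\|\theta\|^2-\frac12\theta^\top\mu_{\mathcal S}$. By strong convexity, substituting $\tilde\mu_{\mathcal S}$ moves its minimizer by at most $\|\tilde\mu_{\mathcal S}-\mu_{\mathcal S}\|/(4\lambda)$.

**Smoother manifolds and optimal rates.** To exploit smoothness, we fit a small family of lines around $\tilde z_j$. Fix an integer $r\ge2$ and a scale $h$. A *patch* is a polynomial map $g:[-1,1]^p\to\mathbb R^{2d}$ of degree less than $r$ with two properties:

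* For some set $E$ of $p$ coordinates, $g^E(w)=g^E(0)+hw$.
* Its coefficients are at most $h$ in absolute value in degree one, and at most $h^{3/2}$ in higher degrees.

Let $K=\lfloor\min\{nh^p,1/h\}^{1/(p+2)}\rfloor$. Cut each axis of $[-1,1]^p\times I$ into $K$ equal parts, giving closed cells $Q\times J$. Among patches with $\|g(0)-\tilde z_j\|\le h$, minimize
$$\|g(0,\hat\pi_j)-b_j\|+\max_{Q\times J}\ \min_{l:\hat\pi_l\in J}\ \min_{w\in Q}\|g(w,\hat\pi_l)-b_l\|.\tag{3}$$
Then use $g(0)$ in place of $\tilde z_j$ in Step 3. This fit is non-convex, and we make no claim about its cost.

**Theorem 6** *Assume (A1)–(A3), and let $f$ be rigid and $C^r$. If $h\to0$, $nh^p\to\infty$ and $\eta\le h^r$, the refined estimate satisfies $\|\tilde\mu_j-\mu_j\|=O_P(h^r)$.*

(Subsection A.6.) Take $h=(\ell_n/n)^{1/p}+\eta^{1/r}$, where $\ell_n\to\infty$ as slowly as desired. The error is then $O_P((\ell_n/n)^{r/p}+\eta)$. The exponent involves $p$ even though the data lie on a surface of dimension $p+1$. It cannot be improved.

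**Theorem 7** *Let $p<d$, $r\ge1$ and $a_n=o(n^{-r/p})$. Take the uniform density and $\eta=0$. For any sequence of estimators of $\mu_1$ from $(u_j,\hat\pi_j,b_j)_{j\le n}$, there is a uniformly rigid $C^r$ map $f$ on which the error is not $O_P(a_n)$.*

(Subsection A.7.) The term $\eta$ is also unavoidable under (A2). Adding $((1-\hat\pi_j)v,-\hat\pi_jv)$ to $z_j$, with $\|v\|=\eta$, preserves the data and moves $\mu_j$ by $2\hat\pi_j(1-\hat\pi_j)\eta$.

**What the Laplacian misses.** Let $\mathrm B$ have rows $b_j^\top$. Let column $j$ of $\Pi\in\mathbb R^{2n\times n}$ have entries $\hat\pi_j$ and $1-\hat\pi_j$ in rows $j$ and $n+j$, and zeros elsewhere. LMM estimates the class means by
$$(\Pi\mathrm D_w\Pi^\top+\gamma\mathrm L)^{-1}\Pi\mathrm D_w\mathrm B.\tag{4}$$
Here $\mathrm D_w$ is positive diagonal, $\gamma>0$, and $\mathrm L$ is a positive semidefinite matrix built from a graph Laplacian. It then estimates $\mu_j$ by the first expression in (1).

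**Theorem 8** *For all $p<d$, there are a smooth rigid $f$ and a constant $c>0$ such that the following holds under the uniform density, with $\eta=0$. Let $\mathrm L$, $\mathrm D_w$ and $\gamma$ be any functions of $b_1,\dots,b_n$ for which (4) is defined. Then, for every $n$, LMM's estimate of $\mu_1$ errs by more than $1/4$ with probability at least $c$.*

(Subsection A.8.) This covers every schedule of bandwidths.

The reader may notice a conflict with Theorem 3 of [1], whose bound vanishes when the similarities and regularization parameters are scaled down. That bound cannot hold as printed. Two labelings with the same proportions give LMM the same input, yet they can have different $\mu_j$. We do not use it.

**Flat manifolds need few bags.** Let $f$ be affine with linear part $A$, and let $\eta=0$. Suppose that the $d\times2p$ matrix $[A^+|A^-]$ has rank $2p$, which is the generic case when $d\ge2p$. Put $\mathrm T=\operatorname{diag}(\hat\pi)$. Let $\mathcal C\subseteq\mathbb R^n$ be the span of $\mathbf 1$, $\mathrm T\mathbf 1$ and the columns of $\mathrm B$, and let
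$$W^*\doteq\{x\in\mathcal C:\mathrm Tx\in\mathcal C\}.$$

**Theorem 9** *Under (A1), the following hold almost surely. If $n\ge3(p+1)$, each column of $\mathrm B$ can be written uniquely as $\mathrm Tx^++(\mathrm{Id}-\mathrm T)x^-$ with $x^\pm\in W^*$, and $x^\pm$ list the true class means of that feature. If $n=3p+2$, another such affine model gives the same data and different $(\mu_j)_j$.*

(Subsection A.9.)

## 3 Examples

We report no experiments. The two examples below can be checked by hand.

**Six bags on a line.** Let $f^+(u)=(1-u,u)$ and $f^-(u)=(-u,0)$, so that $b=(t-u,tu)$. Take six bags of equal size.

| $\hat\pi_j$ | 0.4 | 0.4 | 0.5 | 0.5 | 0.6 | 0.6 |
|---|---|---|---|---|---|---|
| $u_j$ (hidden) | 0 | 0.2 | 0.4 | 0.6 | 0.8 | 1 |
| feature 1 | 0.4 | 0.2 | 0.1 | −0.1 | −0.2 | −0.4 |
| feature 2 | 0 | 0.08 | 0.2 | 0.3 | 0.48 | 0.6 |

In every bag, the positive mean exceeds the negative mean by 1 on the first feature. Across bags, that feature has regression slope $-3$ on the proportion. Mean Map therefore returns $-3/2$ for the first coordinate of the mean operator. The true value is $67/150$, and the procedure of Theorem 9 recovers it exactly.

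The second feature is what makes this possible. The first alone would be explained equally well by positions $u'=u-ct$ and a class gap of $1-c$. But the second would then equal $tu'+ct^2$, which is affine in $t$ only when $c=0$.

**A manifold that is not rigid.** Let $f^\pm(u)=c^\pm+Gu$ for a matrix $G\ne0$, so that a bag translates both classes equally. Replacing $u$ by $u-tw$ and $c^+$ by $c^++Gw$ preserves every bag mean. The class gap is thus unidentified along $\operatorname{Im}G$, however large $d$ is. The words "almost every" cannot be removed from Theorem 3.

## 4 Conclusion

A manifold assumption can replace homogeneity in LLP, even when positions on the manifold are hidden and drive the proportions. For almost every manifold, it does so exactly when the dimension is smaller than the number of features. The information is carried by collinearity between bags with very different proportions.

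Our rates are for a fixed manifold and growing bags, and their optimality concerns the bag-wise mean operators. It remains open what can be achieved with bags of bounded size, and how much faster the average $\mu_{\mathcal S}$ can be estimated.

# Supplementary Material

## A Proofs

We use throughout that $\|z(t)\|\le\|z\|$ and $\|tz^+-(1-t)z^-\|\le\|z\|$ for $t\in[0,1]$. In particular,
$$\|b_l-f(u_l,\hat\pi_l)\|\le\eta,\qquad \|\tilde\mu_j-\mu_j\|\le\|\tilde z_j-f(u_j)\|+\eta.\tag{5}$$

### A.1 Proof of Lemma 1

The minors of order $p+1$ of $[A(t)\,|\,z(t)]$ are polynomials of degree at most $p+1$. They have $p+2$ roots, so they vanish identically. Since $A(t)$ is injective for every complex $t$, there is a unique $w(t)$ with $z(t)=A(t)w(t)$.

Cramer's rule, applied near each $t$ to a nonzero minor of $A(t)$, shows that $w$ is entire. As $|t|\to\infty$, $A(t)/t$ tends to the injective matrix $A^+-A^-$, while $z(t)/t$ stays bounded. Hence $w$ is bounded, and so constant by Liouville's theorem. It is real, and $z=Aw$. ∎

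### A.2 Proof of Lemma 2

We use the following dimension count, in the manner of [14].

**Fact.** *Let $X\subseteq\mathbb R^N$ be $\sigma$-compact. Let $G(x,q)=a(x)+L(x)q\in\mathbb R^M$, where $a$ and $L$ are Lipschitz on compact sets and each $L(x):\mathcal Q\to\mathbb R^M$ is onto. If $N<M$, then $G(\cdot,q)$ has no zero for almost every $q$.*

To prove this, restrict $x$ to a compact set and $q$ to a ball. Cover the compact set by $O(\delta^{-N})$ balls of radius $\delta$ centered in it. A zero in the ball around $x_0$ forces $\|G(x_0,q)\|=O(\delta)$. By compactness, the $M$ singular values of $L(x_0)$ are bounded below. So this confines $q$ to a set of measure $O(\delta^M)$. The total measure is $O(\delta^{M-N})$, which tends to zero.

Now let $f=f_0+q$ and $p<d$.

*(R1).* Let $m=2p+3$ and fix distinct $s_1,\dots,s_m$. For distinct $v_1,\dots,v_m\in U$, let $G$ be the vector $(f(v_i,s_i))_{i\le m}$ modulo the $2d$-dimensional subspace $\{(z(s_i))_{i\le m}:z\in\mathbb R^{2d}\}$. Polynomials of degree $m-1$ interpolate arbitrary values at $m$ points, so $L$ is onto. Also
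$$N=mp<(2p+1)(p+1)\le(m-2)d=M.$$

Call $(s_i)$ *bad* for $q$ if $G$ has a zero. The set of bad pairs $((s_i),q)$ is $\sigma$-compact. By the Fact and Fubini's theorem, for almost every $q$ the bad tuples form a null set.

Fix such a $q$. Suppose that $z\notin f(U)$, but that $z(s)\in f(U,s)$ for all $s$ in a set $T$ of positive measure. No point of $U$ can serve two values of $s$, since two points determine a line. So every tuple of distinct elements of $T$ is bad, a contradiction.

*(R2).* Fix $(u,t)$ and take $G=f(u',t)-f(u,t)$ on $\{u'\ne u\}$. Here $N=p<d=M$. Apply the Fact and then Fubini's theorem.

*(R3).* By Rademacher's theorem, $f_0$ is differentiable almost everywhere. Fix such a point $u$, and take
$$G=[Df^+(u)\,|\,Df^-(u)]\,\xi,\qquad \xi=(\alpha w,\beta w).$$
Scale $(\alpha,\beta)$ and $w$ so that each has a coordinate equal to 1. This gives finitely many charts, each with $p$ complex parameters.

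If $\xi$ is real, the parameters are real. Varying the linear part of $q$ makes $L$ onto $\mathbb R^d$, and $N=p<d$. Otherwise $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ are linearly independent, because $\xi$ has a coordinate equal to 1. Then $L$ is onto $\mathbb C^d$, and $N=2p<2d$. The Fact and Fubini's theorem complete (i).

For (ii), include $(u,t)$ among the variables for (R2), and $u$ for (R3). The three counts become $2p+1<d$, $2p<d$ and $3p<2d$. All hold when $d\ge2p+2$.

For (iii), compactness gives $\|(\alpha A^++\beta A^-)w\|\ge c\|(\alpha,\beta)\|\|w\|$ for some $c>0$. So (R2) and (R3) hold everywhere when the Lipschitz constant $\epsilon$ of $\psi$ is small.

To get (R1), fix distinct $s_0,\dots,s_{p+1}\in I$. By Lemma 1, the linear map
$$(e,w_1,\dots,w_{p+1})\mapsto\big(e(s_0),\ (e(s_i)-A(s_i)w_i)_{i\ge1}\big)$$
is injective. Suppose that $z(s_i)=f(v_i,s_i)$ for all $i$. Put $e=z-f(v_0)$ and $w_i=v_i-v_0$. The image of this vector has norm at most $\epsilon\|(w_i)_i\|$. For small $\epsilon$ the vector must be zero, so $z=f(v_0)$. ∎

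### A.3 Proof of Theorem 3

(i) The pair $(f(u),t)$ is an explanation, since $t$ has a density given $u$, and hence given $f(u)$.

Let $(z,t)$ be any explanation. Almost surely $z(t)\in f(U,t)$. Conditioning on $z$ shows that, for almost every $z$, this membership holds on a set of $t$ of positive Lebesgue measure. By Lemma 2(i), $z\in f(U)$ almost surely.

By (R2), with probability one the observed pair $(t,b)$ has exactly one solution $u(t,b)$ of $f(u,t)=b$. Therefore $z=f(u(t,b))$, which also fixes the law of $(z,t)$.

(ii) Fix $t$ and a point $u$ at which $f_0$ is differentiable. A minor of order $d$ of $D_uf(u,t)$ is a nonzero polynomial in $q$. By Fubini's theorem, for almost every $q$ the Lipschitz map $(u,t)\mapsto(t,f(u,t))$ has a surjective differential almost everywhere. By the coarea formula, preimages of null sets are null. So $(t,b)$ has a density.

For any $\Delta\in\mathbb R^d$, set $z^-=b-t\Delta$ and $z^+=z^-+\Delta$. Then $z(t)=b$ and $(z^-,t)$ has a density, so $(z,t)$ is an explanation. By (1), its mean operator is $\mathbb E[(2t-1)b]+2\mathbb E[t(1-t)]\Delta$. This ranges over all of $\mathbb R^d$. ∎

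### A.4 Proof of Lemma 4

Given $u$, call $s$ *simple* if $f(u',s)=f(u,s)$ forces $u'=u$. Call $(u,t)$ *typical* if $u$ is interior, $A=Df(u)$ exists and is twisted, $t$ is simple, and almost every $s$ is simple. Almost every $(u,t)$ is typical.

We will use two elementary observations.

* **(O1)** If $s$ is simple, $s_k\to s$ and $f(v_k,s_k)\to f(u,s)$, then $v_k\to u$. This follows from compactness of $U$.
* **(O2)** Suppose that $H_k\to H$ with $H$ injective, and that $H_kx_k=\rho_k(y+o(1))$ with $\rho_k>0$. Then $x_k/\rho_k$ is bounded, and hence $y\in\operatorname{Im}H$.

Suppose that the Lemma fails at a typical $(u,t)$. For each $k$ there is then a $z^k$ with $D_k(z^k;u,t)<\rho_k/k$, where $\rho_k=\|z^k-f(u)\|$. Pass to a subsequence on which $\rho_k\to\rho\in[0,\infty]$ and $(z^k-f(u))/\rho_k\to e$, with $\|e\|=1$.

The first term of $D_k$ gives $e(t)=0$. The second gives, for each $s\in I$, points $s_k\to s$ and $v_k\in U$ such that
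$$f(v_k,s_k)-f(u,s_k)=\rho_k\,(e(s)+o(1)).\tag{6}$$

*If $\rho=\infty$,* the left side of (6) is bounded. So $e(s)=0$ on $I$, and $e=0$.

*If $0<\rho<\infty$,* the line $f(u)+\rho e$ satisfies the hypothesis of (R1), so it equals some $f(u')$. Since $e(t)=0$ and $t$ is simple, $u'=u$. Thus $e=0$.

*If $\rho=0$,* take a simple $s\in I$. By (O1), $v_k\to u$. The left side of (6) is therefore $(A(s)+o(1))(v_k-u)$, and (O2) gives $e(s)\in\operatorname{Im}A(s)$. By Lemma 1, $e=Aw$ for some $w$. Then $A(t)w=e(t)=0$, so $e=0$.

Each case contradicts $\|e\|=1$.

In the uniformly rigid case, let the counterexamples occur at points $(u^k,t^k)$, and pass to a subsequence converging to some $(u,t)$. The same proof applies with $u^k$ in place of $u$ in (6). Indeed, every $s$ is simple, and since $f$ is $C^1$ the left side of (6) in the last case is $(A(s)+o(1))(v_k-u^k)$. ∎

### A.5 Proof of Theorem 5

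Condition on a typical value $(u_j,t_j)=(u,t)$, and let $k_0$ be given by Lemma 4. Let $\Lambda$ be the Lipschitz constant of $f$. The constants $c,C$ below do not depend on $(u,t)$ or $j$.

*The true line has a small score.* For $J\in\mathcal J_k$, let $r_J$ be the distance from $u$ to the nearest $u_l$ such that $l\ne j$ and $t_l$ lies in the middle half of $J$. Put $r_J=\sqrt p$ if there is no such $l$. By (A3),
$$\mathbb P(r_J>\rho)\le\exp(-cn2^{-k}\rho^p).$$
Hence $(\mathbb Er_J^2)^{1/2}\le C2^kn^{-1/p}$. By Minkowski's inequality,
$$R\doteq\sum_{k\le\log_2n}8^{-k}\sum_{J\in\mathcal J_k}r_J\quad\text{satisfies}\quad(\mathbb ER^2)^{1/2}\le Cn^{-1/p}.$$

By (5), every minimum in $S(f(u))$ is at most $\Lambda\sqrt p+\eta$. If $|J|\ge4\eta$, a bag with $t_l$ in the middle half of $J$ has $\hat\pi_l\in J$, so the minimum is at most $\Lambda r_J+\eta$. The shorter intervals have total weight $O(\eta^2)$ in (2). Thus $S(f(u))\le C(R+\eta)$.

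*Some candidate has a small score.* Take $n$ large. Suppose that the middle half of every interval in $\mathcal J_2\cup\mathcal J_{k_0}$ contains some $t_l$ with $l\ne j$. For fixed $k_0$, this fails with probability exponentially small in $n$.

One of the two outer intervals $J\in\mathcal J_2$ is at distance at least $|I|/4$ from $\hat\pi_j$. Let $l$ attain $r_J$. The line $z^{jl}-f(u)$ has norm at most $\eta$ at $\hat\pi_j$, and at most $\Lambda r_J+\eta$ at $\hat\pi_l$. Therefore $\|z^{jl}-f(u)\|\le C(R+\eta)$. Since $S$ is $4/3$-Lipschitz,
$$S(\tilde z_j)\le S(z^{jl})\le C(R+\eta).$$

*A small score implies a small error.* Every interval of $\mathcal J_{k_0}$ contains a proportion. Moreover, $\tilde z_j(\hat\pi_j)=b_j$ and $|\hat\pi_j-t|\le\eta$. So (5) gives
$$D_{k_0}(\tilde z_j;u,t)\le\eta+2\eta\|\tilde z_j-f(u)\|+8^{k_0}S(\tilde z_j)+\eta.$$
Once $4k_0\eta\le1$, Lemma 4 yields
$$\|\tilde z_j-f(u)\|\le Ck_08^{k_0}(R+\eta).\tag{7}$$

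Since $k_0(u_j,t_j)$ is almost surely finite, (5) and (7) prove the first statement. In the uniformly rigid case $k_0$ is a constant. On the exceptional event the error is at most $2x_*$, so squaring and taking expectations proves the second. ∎

### A.6 Proof of Theorem 6

Condition again on a typical $(u,t)$, and let $A=Df(u)$. Whenever the rows $A^E$ form an invertible matrix, put $y_0=f^E(u)$ and define $\Gamma=f\circ(f^E)^{-1}$ near $y_0$, using the local inverse at $u$. Then $\Gamma$ is $C^r$, $\Gamma^E(y)=y$, and $D\Gamma(y_0)=A(A^E)^{-1}$.

*A good patch exists.* Choose $E$ to maximize $|\det A^E|$. By Cramer's rule, the entries of $D\Gamma(y_0)$ are at most 1 in absolute value. Let $g^*$ be the Taylor polynomial of degree $r-1$ of $w\mapsto\Gamma(y_0+hw)$. For small $h$ it is a patch, with remainder $O(h^r)$. Since $n^{-1/p}+\eta=o(h)$, (7) shows that $\|g^*(0)-\tilde z_j\|\le h$ with probability tending to one.

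Consider a cell $Q\times J$. With probability at least $ch^pK^{-p-1}$, a given bag has $u_l$ near $u$ with $f^E(u_l)\in y_0+hQ$, and $t_l$ in the middle half of $J$. Because $nh^pK^{-p-1}\ge K$, all cells receive such a bag except with probability at most $K^{p+1}e^{-cK}$, which tends to zero. Since $K\eta\to0$, these bags have $\hat\pi_l\in J$.

The value of (3) at $g^*$ is then $O(h^r)$. By (5), the minimizing patch $g$ satisfies $\|g(0)-f(u)\|\le2h$ and, for a constant $C_1=C_1(u)$:

* **(a)** every cell contains a point $(w,s)$ with $\operatorname{dist}(g(w,s),f(U,s))\le C_1h^r$;
* **(b)** $\|g(0,t')-f(u,t')\|\le C_1h^r$ for some $t'\in[0,1]$.

It suffices to show that, for large $n$, *all* such patches satisfy $\|g(0)-f(u)\|\le C_2(u)h^r$. The Theorem then follows from (5) by integrating over $(u,t)$.

Suppose not, and take a sequence of such patches $g_n$ with $\|g_n(0)-f(u)\|/h^r\to\infty$. Passing to a subsequence, we may assume that they share a coordinate set, again called $E$.

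*First order.* The polynomials $(g_n-f(u))/h$ have bounded coefficients, and those of degree at least two tend to zero. Along a subsequence they converge to an affine map $\bar g$, with $\bar g^E(w)=\bar g^E(0)+w$.

Fix $w\in[-1,1]^p$ and a simple $s\in I$. The cells shrink, so (a) provides $(w_n,s_n)\to(w,s)$ and $v_n\in U$ with
$$f(v_n,s_n)=g_n(w_n,s_n)+O(h^r).\tag{8}$$
By (O1), $v_n\to u$. Subtracting $f(u,s_n)$ from (8) and applying (O2) gives $\bar g(w,s)\in\operatorname{Im}A(s)$. By Lemma 1, $\bar g(w)\in\operatorname{Im}A$ for all $w$. Hence $A^E$ is invertible, and $\Gamma$ is defined for this $E$.

*Higher order.* By Taylor's theorem, uniformly in $w$,
$$g_n(w)-\Gamma(g_n^E(w))=P_n(w)+O(h^r).\tag{9}$$
Here $P_n$ is a polynomial of degree less than $r$, with $P_n^E=0$.

We claim that $\|P_n\|=O(h^r)$, in any fixed norm on these polynomials. Otherwise, along a subsequence, $\|P_n\|/h^r\to\infty$ and $P_n/\|P_n\|\to P\ne0$. In the setting of (8), put $y_n=g_n^E(w_n)$ and $y_n'=f^E(v_n)$. Both tend to $y_0$, and $f(v_n)=\Gamma(y_n')$ for large $n$. Equations (8) and (9) give
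$$\Gamma(y_n',s_n)-\Gamma(y_n,s_n)=\|P_n\|\,(P(w,s)+o(1)).$$
The left side equals $(A(s)(A^E)^{-1}+o(1))(y_n'-y_n)$. By (O2), $P(w,s)\in\operatorname{Im}A(s)$, and by Lemma 1, $P(w)\in\operatorname{Im}A$. But $P^E=0$ and $A^E$ is invertible, so $P=0$. This contradiction proves the claim.

*Conclusion.* Put $x_n=g_n^E(0)$. By (9), $g_n(0)=\Gamma(x_n)+O(h^r)$. By (b), $\Gamma(x_n,t'_n)-\Gamma(y_0,t'_n)=O(h^r)$. The matrices $A(s)$ are uniformly injective for $s\in[0,1]$, and $x_n\to y_0$, so $x_n-y_0=O(h^r)$. Thus $g_n(0)-f(u)=O(h^r)$, contrary to the choice of $g_n$. ∎

### A.7 Proof of Theorem 7

Take a twisted $A$. One example is $A^+w=(w,0)$ and $A^-w=(0,w)$ in $\mathbb R^{p+1}$, padded with zeros. It is twisted because $\alpha A^++\beta A^-$ multiplies the polynomial with coefficient vector $w$ by $\alpha+\beta X$.

Choose increasing integers $N_k$ with $a_{N_k^p}\le4^{-k}N_k^{-r}$. Let $\varphi$ be smooth, supported in $(0,1)^p$, and equal to 1 on $[1/4,3/4]^p$. Fix a unit vector $v\in\mathbb R^d$ and define
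$$f^\pm(u)=A^\pm u+\epsilon\sum_{k\ge1}2^{-k}N_k^{-r}\sum_{i\in\{0,\dots,N_k-1\}^p}\omega^\pm_{k,i}\,\varphi(N_ku-i)\,v.$$
The $\omega^\pm_{k,i}$ are independent and uniform on $[-1,1]$. The series converges in $C^r$, and the perturbation has Lipschitz constant $O(\epsilon)$. By Lemma 2(iii), for small $\epsilon$ every such $f$ is uniformly rigid.

Let $n=N_k^p$. With probability at least $2^{-p-1}/e$, three things happen: $u_1$ is alone in its cube $i$ of side $1/N_k$, we have $\varphi(N_ku_1-i)=1$, and $t_1\in[1/4,3/4]$. Condition on such a design and on all coefficients except $\omega^\pm_{k,i}$.

Put $X=t_1\omega^+_{k,i}$ and $Y=(1-t_1)\omega^-_{k,i}$. The data depend on $(X,Y)$ only through $X+Y$. On the other hand, $v^\top\mu_1$ is a constant plus $\epsilon2^{-k}N_k^{-r}(X-Y)$.

The pair $(X,Y)$ is uniform on a rectangle of area at most 1. This rectangle contains the square $\{|X+Y|\le1/4,\ |X-Y|\le1/4\}$, which has area $1/8$. On that square, $X-Y$ is uniform and independent of $X+Y$. Any guess of $X-Y$ then errs by at least $1/8$ with probability at least $1/2$.

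Consequently, averaged over $\omega$, the error is at least $\epsilon2^ka_n/8$ with probability at least some $c_0>0$ that does not depend on $k$. By the reverse Fatou lemma, there is a fixed $\omega$ for which the limit superior of these probabilities is at least $c_0$. For the corresponding $f$, the error is not $O_P(a_n)$. ∎

### A.8 Proof of Theorem 8

Padding with zero features preserves rigidity, so we may take $d=p+1$.

*LMM cannot change sign four times.* Fix all bag means, and all proportions except $t=\hat\pi_1$. This fixes $\mathrm L$, $\mathrm D_w$ and $\gamma$. Let $a(t)$ be the first column of $\Pi$, which is affine in $t$. For the last feature, (4) solves a system
$$\big(H+w_1a(t)a(t)^\top\big)x=y+w_1b_{1d}\,a(t),$$
with $H$ and $y$ fixed.

The determinant of this system is positive. Each numerator in Cramer's rule is the determinant of a fixed matrix plus a rank-one matrix whose two factors are affine in $t$. It therefore has degree at most two. So the last coordinate of LMM's estimate of $\mu_1$, namely $tx_1-(1-t)x_{n+1}$, has the sign of a polynomial of degree at most three. It cannot take strictly alternating signs at five increasing values of $t$.

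*The truth can.* Choose distinct interior points $u^1,\dots,u^5$ and a smooth $f_0$ such that
$$f_0(u,t)=\big(u-u^k,\ (-1)^k(t-k/6)\big)\qquad\text{for }u\text{ near }u^k.$$
By Lemma 2(i), $f=f_0+q$ is rigid for some arbitrarily small $q$.

For $q$ small enough, the inverse function theorem gives a small ball $O$ around $0\in\mathbb R^d$ on which $(u,t)\mapsto f(u,t)$ has five smooth inverse branches. Branch $k$ stays close to $(u^k,k/6)$. By (1), the last coordinate of $\mu_1$ on that branch has sign $(-1)^k$. Its absolute value exceeds $1/4$, because $2\cdot\frac16\cdot\frac56>\frac14$.

For every $b_1\in O$ and every value of the other bags, LMM therefore errs by more than $1/4$ on at least one branch. Each branch contributes a density of at least some $c'>0$ to the law of $b_1$ on $O$. The probability of such an error is thus at least $c'\operatorname{vol}(O)$. ∎

### A.9 Proof of Theorem 9

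Let $W\subseteq\mathbb R^n$ be the span of $\mathbf 1$ and the $p$ coordinate vectors of $(u_j)_{j\le n}$. For each feature and class, the vector of class means lies in $W$. The rank condition gives $\mathcal C=W+\mathrm TW$.

Consider the matrix with rows $(1,u_j)\otimes(1,t_j,t_j^2)$. For $n=3(p+1)$ its determinant is a nonzero polynomial in the parameters. To see this, combine $p+1$ affinely independent positions with three distinct proportions. Hence, for $n\ge3(p+1)$, the space $W+\mathrm TW+\mathrm T^2W$ almost surely has dimension $3(p+1)$.

Let $x=w_0+\mathrm Tw_1\in W^*$, with $w_0,w_1\in W$. Then $\mathrm T^2w_1\in W+\mathrm TW$, which forces $w_1=0$. So $W^*=W$. The decomposition in the statement is unique because $W+\mathrm TW$ has dimension $2(p+1)$, and the true class means provide it.

Now let $n=3p+2$. Almost surely $\mathcal C$ still has dimension $2p+2$, and hence codimension $p$. Therefore $\dim W^*\ge p+2$, and we can pick $x\in W^*\setminus W$.

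Add a small nonzero multiple of $x$ to the first coordinate vector of the positions. The positions stay in $U$, and together with $\mathbf 1$ they now span a space $W'\ne W$ contained in $W^*$. The space $W'+\mathrm TW'$ lies in $\mathcal C$. For a small perturbation it still has dimension $2p+2$, so it equals $\mathcal C$.

Decomposing the columns of $\mathrm B$ over $W'$ gives a second affine model with the same data. It satisfies the rank condition by continuity. Its class means differ from the true ones, because together with $\mathbf 1$ they span $W'$ rather than $W$. Finally, $b_j$ and $\mu_j$ determine $z_j$ when $0<\hat\pi_j<1$, so some $\mu_j$ differs as well. ∎
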